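# A round hierarchy for ansatz-free Hamiltonian learning with bounded experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qubit Hamiltonian with $M$ unknown Pauli terms can be learned to accuracy $\epsilon$ at the Heisenberg limit. The protocol of Hu et al. does so hierarchically, feeding each estimate back into the next experiments. We quantify what each round of such feedback is worth. Let $\epsilon\le\min\{M^{-1/2},1/100\}$ and suppose that, as in that protocol, every experiment lasts $O(1/\epsilon)$. We prove that $r$ rounds then require total evolution time $\Omega(M^{1/(2-2^{1-r})}/\epsilon)$ in the worst case, even with arbitrary controls, unlimited ancillas, time reversal and a known support. Up to a factor polynomial in $n$, the bound also holds for arbitrarily long experiments that read out $O(n)$ qubits. We match the first bound up to logarithms with ansatz-free protocols. These handle every support if $r=1$ or if time reversal is available. Otherwise they need a moment condition, which the hard instances satisfy. In these settings every further round gives a polynomial saving, and about $\log_2\log_2M$ rounds are necessary and sufficient to reach time $\sqrt M/\epsilon$ up to logarithms. The lower bound rests on a dimension-free speed limit for the sharpness of a Bayesian posterior.

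## I. Introduction

Characterizing a quantum device has two basic costs. The device must evolve for long enough to reveal its interactions, and the experimenter must stop from time to time to analyze data and design new experiments. The first cost has been studied closely since Huang, Tong, Fang and Su reached the Heisenberg limit for many-body systems [2]. This work concerns the second.

We use the ansatz-free setting of Hu et al. [1]. The Hamiltonian is
$$H=\sum_{P\in\mathcal S}\mu_PP,\qquad |\mathcal S|\le M,\quad|\mu_P|\le1,\tag{1}$$
where $\mathcal S$ is an unknown set of non-identity Pauli strings. Every coefficient must be found to within $\epsilon$. Their protocol takes total evolution time $M^2/\epsilon$ up to logarithms. It has $\lceil\log_2(1/\epsilon)\rceil$ levels, each of which cancels the terms learned before. Its experiments last $O(1/\epsilon)$ and use at most $2n$ qubits.

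Abbas et al. [3] and Sinha and Tong [4] reduced the time to $M/\epsilon$, again up to logarithms. For dense Hamiltonians, with $M\approx4^n$, He et al. [5] showed that $\sqrt M/\epsilon$ is the right order at high precision. Other lower bounds cover fully adaptive learners [6, 7] or limit the number of controls [1, 8, 9]. None of these bounds depends on the number of rounds.

It is well understood that cancellation uses earlier estimates [6, 8, 10, 11]. This leaves open whether some other control sequence could do without them. The closest result that we know is Ref. [12], a lower bound for nonadaptive tomography of a general unitary, proved by hiding a center that the learner would like to cancel. That setting has a single round and counts gate queries.

In this work we prove a lower bound for every number of rounds. For experiments of duration $O(1/\epsilon)$ and $\epsilon\le\min\{M^{-1/2},1/100\}$, one, two, three and four rounds require worst-case time of order at least
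$$M/\epsilon,\qquad M^{2/3}/\epsilon,\qquad M^{4/7}/\epsilon,\qquad M^{8/15}/\epsilon .$$
No restriction is placed on the controls. Some limit on the size of an experiment is needed, since one large experiment can run an adaptive protocol coherently. We treat limits on duration and on readout together.

We also show that these exponents are exact for experiments of bounded duration. For $r\ge2$, the matching protocols use either time reversal or a moment condition on $\mathcal S$. The lower bound remains valid under both assumptions.

## II. The learning protocol

A protocol has $r$ *rounds* if its experiments come in $r$ batches, each chosen from the outcomes of earlier batches. Different experiments share no quantum system. The total time $T$ is the sum of their durations.

We call a support *flat* if every Hamiltonian on it has its moments, up to order about $2\log_2M$, controlled by its variance within a polylogarithmic factor. Appendix A gives the definitions, and Section IV gives examples. The learner is not told the support.

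**Result 1** (Informal version of Theorem 1). *With $r$ rounds, $2n$ qubits and forward evolution, a Hamiltonian with flat support can be learned in time $\widetilde O(M^{1/2+2^{-r}}/\epsilon)$. Flatness is not needed if $r=1$ or if time reversal is available.*

**Result 2** (Informal version of Theorem 2). *Let $1\le w\le M$. With $r$ rounds, unrestricted ancillas and experiments of duration at most $\sqrt w/\epsilon$, a Hamiltonian with flat support can be learned in time $\widetilde O(T_r(w))$, where*
$$T_r(w)=\frac{\sqrt M}{\epsilon}\left(\frac{M}{w+M\epsilon^2}\right)^{1/(2^{r+1}-2)}.\tag{2}$$
*Flatness is not needed if time reversal is available.*

Both protocols are assembled from known ingredients. Their role is to show that the lower bound is sharp.

### A. First-round algorithm

At the start there is nothing to cancel. The subroutine $\mathcal A^{I}$ uses the isolation method of Ref. [3], in which a random Pauli twirl leaves at most one term with good probability. Some shots are used for Bell sampling [1]. The others record classical shadows [13], from which robust phase estimation [14] is performed afterwards for the sampled terms. No shot depends on another, and accuracy $\delta$ costs $\widetilde O(M/\delta)$.

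If longer experiments are allowed, a variant $\mathcal A^{I'}$ lets many terms survive the twirl and learns them inside one experiment.

### B. Refinement algorithm

Given an estimate $\hat H$ of accuracy $\delta$, the residual $H-\hat H$ has typical energy at most $\sqrt M\delta$. The subroutine $\mathcal A^{II}$ evolves Bell pairs under the residual for about the inverse of this energy. It then reads all coefficients from a finite-difference derivative, in the spirit of Refs. [9, 15]. For a flat support, one round reaches accuracy $\delta'$ in time $\widetilde O(\sqrt M\delta/\delta'^2)$.

### C. Hierarchical learning

Halving the error at each level makes the early levels far cheaper than the last. We instead give all rounds the same budget, as is done for batched bandits [16], where the exponent $1/(2-2^{1-r})$ also occurs.

> **Algorithm 1: Learning in $r$ rounds**
>
> **Input:** $M$, $\epsilon$, $r$ and a parameter $N\ge1$.
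>
> 1. Set $\delta_j=\epsilon N^{2^{-j}-2^{-r}}$.
> 2. In round 1, obtain an estimate of accuracy $\delta_1$.
> 3. In round $j=2,\dots,r$, use $\mathcal A^{II}$ to improve the accuracy from $\delta_{j-1}$ to $\delta_j$.
>
> **Output:** an estimate of accuracy $\delta_r=\epsilon$.

The refinement rounds have equal cost because
$$\delta_{j-1}/\delta_j^2=N^{2^{-r}}/\epsilon.\tag{3}$$

## III. Trade-off between total evolution time and adaptivity

For a support $\mathcal S$, let $K$ be the largest operator norm of $\sum_{P\in\mathcal S}c_PP$ over real unit vectors $c$. Pairwise anticommuting terms have $K=1$.

**Result 3** (Informal version of Theorem 3). *Let $\epsilon\le1/100$. Suppose each experiment either lasts at most $\sqrt w/\epsilon$ or reads out at most $w$ qubits. Then learning the coefficients on a known support of size $M$ in $r$ rounds requires $T=\Omega(T_r(K^2w)/K)$. This allows arbitrary controls, ancillas, time reversal and biased estimators.*

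The obstruction involves all coefficients at once. It cannot be seen by comparing two fixed Hamiltonians, because the learner could cancel one of them from the start.

We therefore draw the coefficient vector $X$ from a smooth prior and follow the posterior given the data $Y$. Its *sharpness* is
$$D=h(X+B\mid Y)-h(X\mid Y),$$
where $h$ is differential entropy and $B$ is independent Gaussian noise of width $\epsilon$. Initially $D=O(M\epsilon^2)$. A successful learner ends with $D=\Omega(M)$.

Think of the square root of the prior as a wave function on coefficient space. Then $D$ resembles a kinetic energy, and evolution for time $t$ changes the momentum by at most $Kt$. Our key lemma makes this precise for every posterior:
$$D_{\rm after}\le16\left(D_{\rm before}+K^2\epsilon^2t^2\right).\tag{4}$$

Take $K=1$ for simplicity. By (4), a group of experiments of total duration about $\sqrt{D+w}/\epsilon$ gains $O(D+w)$. A longer experiment gains at most $w$, by Holevo's bound. This second fact is the reason to use entropy, since one output bit can carry arbitrarily large Fisher information.

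Within a round the gains are subadditive, and all of them are measured from the same starting posterior. One round therefore takes $D+w$ to at most a constant times $\epsilon T\sqrt{D+w}$. Iterating this square root $r$ times gives (2).

## IV. Applications

Throughout this section, $\epsilon\le\min\{M^{-1/2},1/100\}$ is polynomially small in $M$. The exponents of $M$ in $\epsilon T$ are as follows.

| Rounds | 1 | 2 | 3 | 4 | $r$ |
|---|---|---|---|---|---|
| Duration $O(1/\epsilon)$ (Results 2 and 3) | $1$ | $2/3$ | $4/7$ | $8/15$ | $\frac12+\frac1{2^{r+1}-2}$ |
| Protocol on $2n$ qubits (Result 1) | $1$ | $3/4$ | $5/8$ | $9/16$ | $\frac12+\frac1{2^r}$ |

**Hard Hamiltonians.** Consider one Majorana mode coupled to $M$ others. The terms $i\gamma_0\gamma_j$ anticommute, so $K=1$, and the first row is a lower bound with no logarithmic loss. The hardness is also typical: when $2^n\ge2M$, most supports have $K=O(n^3)$ (Lemma 7).

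**Nonadaptive learning.** With forward evolution and experiments of duration $O(1/\epsilon)$, the one-round complexity of the full problem (1) is $\widetilde\Theta(M/\epsilon)$. For such experiments, any polynomial improvement on Refs. [3, 4] must use feedback.

**A strict hierarchy on $2n$ qubits.** Let $n=\lceil\log_2M\rceil+1$, and let experiments be arbitrarily long. On flat supports, $r$ rounds need the exponent $\frac12+\frac1{2^{r+1}-2}$. With $r+1$ rounds, Result 1 achieves the smaller exponent $\frac12+\frac1{2^{r+1}}$.

**Depth of the hierarchy.** In either setting, time $\widetilde O(\sqrt M/\epsilon)$ forces $M^{1/(2^{r+1}-2)}\le(\log M)^{O(1)}$. Hence $r\ge(1-o(1))\log_2\log_2M$. For flat supports, or with time reversal, $\lceil\log_2\log_2M\rceil+1$ rounds suffice.

**Flat supports.** In the notation of Appendix A, one always has $\kappa\le K$, so the hard supports above are flat when $K$ is polylogarithmic. Supports of weight at most $k$ have $\kappa\le(p-1)^{k/2}$ by quantum hypercontractivity [17], although we claim no matching lower bound for them.

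If no nonempty product of at most $p$ distinct terms is proportional to the identity, then $\kappa\le\sqrt p$, whatever the weights. Indeed, only words containing each term an even number of times contribute to the $p$th moment. That moment is therefore at most the corresponding moment of a Rademacher sum.

## V. Outlook

Hu et al. showed that the Heisenberg limit requires control. For bounded experiments, the optimal dependence on the number of interactions requires in addition that the control be redesigned about $\log_2\log_2M$ times.

Two gaps remain. For arbitrarily long experiments on a register of logarithmic size, and $r\ge2$, we locate the exponent only between the two rows of the table. For forward evolution on arbitrary supports and $r\ge2$, we have no matching protocol. Our protocols also assume ideal, fast control, and we have not studied their robustness to noise.

## Appendix A: Notations

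We assume $M\ge2$. Entropies are in nats, and $|c|$ is the Euclidean norm. The notation $\widetilde O$ hides factors polynomial in $\log M$, $\log\log(4/\epsilon)$ and the logarithm of the inverse failure probability. It hides no dependence on $n$.

**Experiments and rounds.** An *experiment* is a finite sequence of queries $e^{-iHt_i}$ and known operations on the system and finite-dimensional ancillas. It may contain intermediate measurements and feed-forward. All measurements have finitely many outcomes. *Time reversal* means that $t_i<0$ is allowed. The *duration* is the maximum of $\sum_i|t_i|$ over all branches.

An experiment *reads out $w$ qubits* if the only record it leaves is the outcome of a final measurement on $w$ qubits.

In each round, a protocol chooses a finite list of experiments from its random seed and the earlier records, and runs them independently. It has total time $T$ if the durations always sum to at most $T$.

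**Supports.** Let $\overline{\rm tr}$ be the normalized trace, and $\|A\|_p=(\overline{\rm tr}|A|^p)^{1/p}$. Put $q=\lceil\log_2M\rceil+1$ and $p=2q+2$. For real $c$, write $H(c)=\sum_{P\in\mathcal S}c_PP$. Then
$$K=\max_{|c|=1}\|H(c)\|_{\rm op},$$
and $\mathcal S$ is *$\kappa$-flat* if $\|H(c)\|_p\le\kappa|c|$ for all $c$. Every support is $K$-flat, and $1\le K\le\sqrt M$. We may therefore assume $1\le\kappa\le\sqrt M$. The learner knows $\kappa$, and "flat" means that $\kappa$ is polylogarithmic in $M$.

**Estimates.** A *$\delta$-estimate* is a Hamiltonian supported inside $\mathcal S$ whose coefficients are all within $\delta$ of those of $H$. An estimate with all errors at most $\delta/2$ becomes a $\delta$-estimate when its coefficients of magnitude at most $\delta/2$ are set to zero.

We write $|A\rangle=(A\otimes I)|{\rm EPR}_n\rangle$. The vectors $|P\rangle$ form the Bell basis.

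**Two standard tools.**

1. *Reshaping* [1, 2]. Let $V_i$ be known unitaries, $H_0$ a known Hamiltonian, and $\alpha_i\ge0$ weights summing to one. The Lie product formula simulates $\sum_i\alpha_iV_i^\dagger HV_i+H_0$ for time $t$, to any accuracy, with evolution time $t$. With time reversal, signed weights with $\sum_i|\alpha_i|=1$ are allowed. Convergence is uniform because $\|H\|_{\rm op}\le M$. We absorb the error into the failure probability.

2. *Classical shadows* [13]. Measuring $\rho$ in a uniformly random Clifford basis gives a classical matrix $\hat\rho$ with $\mathbb E\hat\rho=\rho$ and ${\rm Var}\,{\rm tr}(O\hat\rho)\le3\,{\rm tr}\,O^2$ for every Hermitian $O$. We split other operators into Hermitian and anti-Hermitian parts, and combine samples by the median of means.

## Appendix B: Main results and proof ideas

**Theorem 1.** *Let $0<\epsilon<1$ and $r\ge1$. There is an $r$-round protocol on $2n$ qubits, using forward evolution and experiments of duration at most $1/\epsilon$, with the following guarantee. For every Hamiltonian (1) with $\kappa$-flat support, it returns an $\epsilon$-estimate with probability at least $0.95$ in total time*
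$$\widetilde O\big(\kappa M^{1/2+2^{-r}}/\epsilon\big).$$
*If $r=1$, or if time reversal is allowed, the bound holds for every support with $\kappa$ replaced by $1$.*

**Theorem 2.** *Let $0<\epsilon<1$, $r\ge1$ and $1\le w\le M$. There is an $r$-round protocol, using forward evolution, unrestricted ancillas and experiments of duration at most $\sqrt w/\epsilon$, with the following guarantee. For every Hamiltonian (1) with $\kappa$-flat support, it returns an $\epsilon$-estimate with probability at least $0.95$ in total time $\widetilde O(\kappa^2T_r(w))$. If time reversal is allowed, the bound holds for every support with $\kappa$ replaced by $1$.*

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Fix a known support $\mathcal S$ of size $M$, and let $0<\epsilon\le1/100$, $w>0$ and $r\ge1$. Consider an $r$-round protocol, possibly with time reversal, in which each experiment has duration at most $\sqrt w/\epsilon$ or reads out at most $w$ qubits. Suppose that for every $\mu\in[-1,1]^M$ it estimates each coefficient within $\epsilon$ with probability at least $2/3$. Then*
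$$T\ \ge\ \frac cK\,\frac{\sqrt M}{\epsilon}\left(\frac{M}{K^2w+M\epsilon^2}\right)^{1/(2^{r+1}-2)}.$$

**The main ideas.** Appendices C and D analyze $\mathcal A^{I}$ and $\mathcal A^{II}$, and Appendix E combines them. Appendix F uses the resulting protocol inside a single experiment to prove Theorem 2.

Appendix G is independent of these. It compares the sharpness of a posterior with its relative entropy from the square of a smoothed wave function. It then shows that an experiment can make such a wave function only slightly less smooth. The Fourier view of Bayesian metrology is established [19], and the gradient estimate we use is a form of the reverse logarithmic Sobolev inequality [20]. We have not seen the resulting inequality (4) before.

## Appendix C: First-round learning $\mathcal A^{I}$

**Lemma 1.** *Let $\epsilon\le\delta\le1$. For every Hamiltonian (1), one round of forward experiments on $2n$ qubits, each of duration at most $1/\delta$, gives a $\delta$-estimate with high probability in time $\widetilde O(M/\delta)$.*

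*Proof.* Use the times $t_k=2^{-k}/\delta$ for $0\le k\le\lceil\log_2(1/\delta)\rceil$. If $\delta/2<|x|\le2$, then some $k$ has $|x|t_k\in(1/2,2]$, and so
$$|\sin(xt_k)|>0.47.\tag{C1}$$

In each shot, draw $\ell=\lceil\log_2(32M)\rceil$ independent uniform Pauli strings and average $H$ over conjugation by their products. Say that $P$ *survives* if it commutes with all $\ell$ strings. Exactly the surviving terms remain. Evolve $|I\rangle$ under them for time $t_k$.

A fixed $P\ne I$ survives with probability $2^{-\ell}$, and these events are pairwise independent. Given that $P$ survives, no other term of $\mathcal S$ does with probability at least $31/32$. The state is then
$$\cos(\mu_Pt_k)|I\rangle-i\sin(\mu_Pt_k)|P\rangle,\tag{C2}$$
where $\mu_P=0$ for $P\notin\mathcal S$.

For each $k$, measure $\widetilde O(M)$ shots in the Bell basis. By (C1), every $P$ with $|\mu_P|>\delta/2$ has probability $\Omega(1/M)$ at some $k$. With high probability, all such $P$ appear in the list of outcomes.

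For each $k$, take shadows of another $\widetilde O(M)$ shots. For a listed $P\neq I$, put
$$O_P=(|I\rangle-|P\rangle)(\langle I|+\langle P|),\qquad Z=2^\ell\,\mathbf 1[P\text{ survives}]\,{\rm tr}(O_P\hat\rho).$$
The expectation of $O_P$ has modulus at most one in every state, and equals $e^{-2i\mu_Pt_k}$ in the state (C2). Hence $|\mathbb EZ-e^{-2i\mu_Pt_k}|\le1/16$. Also $\mathbb E|Z|^2=O(M)$.

The list is independent of the shadows. A union bound therefore gives estimates $z_k$ within $1/8$ of $e^{-2i\mu_Pt_k}$, for all $k$ and all listed $P$.

Choose any $\hat\mu_P\in[-1,1]$ with $|z_k-e^{-2i\hat\mu_Pt_k}|\le1/8$ for all $k$. Then $|\sin((\hat\mu_P-\mu_P)t_k)|\le1/8$ for all $k$, and (C1) forces $|\hat\mu_P-\mu_P|\le\delta/2$. Set unlisted coefficients to zero and round. The time bound follows from $\sum_kt_k\le2/\delta$. ∎

## Appendix D: Refinement $\mathcal A^{II}$

**Lemma 2.** *Let $\delta/\sqrt M\le\delta'\le\delta$, and let $\mathcal S$ be $\kappa$-flat. Given a $\delta$-estimate, one round of forward experiments on $2n$ qubits, each of duration at most $1/\delta$, gives a $\delta'$-estimate with high probability in time $\widetilde O(\kappa\sqrt M\delta/\delta'^2)$. With time reversal, this holds for every support with $\kappa$ replaced by $1$.*

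*Proof.* The residual $R=H-\hat H=H(\nu)$ has $|\nu|\le\sqrt M\delta$. Put $t_*=1/(4\kappa\sqrt M\delta)$, so that $qt_*\le1/\delta$. Let $\rho(t)$ be the state obtained by evolving $|I\rangle$ under $R$. For $P\ne I$, define $g_P(t)=-{\rm Im}\langle P|\rho(t)|I\rangle$.

*Bias.* With $A=R\otimes I-I\otimes R$,
$$g_P(t)=\overline{\rm tr}\,[(P\otimes I)\sin(tA)],\qquad\overline{\rm tr}\,[(P\otimes I)A]=\nu_P.$$
Flatness gives $\|t_*A\|_{2q+1}\le1/2$.

Differentiate at zero the Lagrange interpolant of $x\mapsto\sin(\theta x)$ on the nodes $-q,\dots,q$. This gives the central-difference formula
$$\Big|\theta-\sum_{j=1}^qc_j\sin(j\theta)\Big|\le\frac{(q!)^2}{(2q+1)!}|\theta|^{2q+1}\le4^{-q}|\theta|^{2q+1}\tag{D1}$$
for all real $\theta$, where
$$c_j=\frac{2(-1)^{j+1}(q!)^2}{j\,(q-j)!\,(q+j)!},\qquad|c_j|\le\frac2j.$$
Apply (D1) to the eigenvalues of $t_*A$. Since $\kappa\le\sqrt M$, $\delta\le\sqrt M\delta'$ and $16^q\ge16M^4$,
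$$\Big|\nu_P-t_*^{-1}\sum_jc_jg_P(jt_*)\Big|\le\frac{16^{-q}}{2t_*}\le\frac{\delta'}4.\tag{D2}$$

*Sampling.* It suffices to estimate every $g_P(jt_*)$ within $\eta=t_*\delta'/(8q)$. For each $j$, measure $\widetilde O(\eta^{-2})$ copies in the Bell basis. With high probability this lists every $P$ with $\langle P|\rho|P\rangle\ge\eta^2$, since there are at most $\eta^{-2}$ of them.

For an unlisted $P$, zero is a valid estimate because $|g_P|^2\le\langle P|\rho|P\rangle$. For the listed ones, use shadows of another $\widetilde O(\eta^{-2})$ copies.

The total error in each coefficient is at most $\delta'/2$. Add $\hat H$ and round. The time used is $\widetilde O(t_*\eta^{-2})$, as claimed.

*Time reversal.* Set $\kappa=1$ in $t_*$, and let $V=2|I\rangle\langle I|-1$. Evolve instead under
$$\tfrac12\big(R\otimes I-V(R\otimes I)V\big)=|R\rangle\langle I|+|I\rangle\langle R|.$$
Now $g_P(t)=\nu_P\sin(2|\nu|t)/(2|\nu|)$. Equation (D1) with $\theta=2|\nu|t_*\le1/2$ gives (D2) without flatness. The sampling step is unchanged. ∎

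## Appendix E: Total evolution time complexity

*Proof of Theorem 1.* We may assume $r\le\lceil\log_2\log_2M\rceil+1$, since further rounds change the bound only by a constant factor. Run Algorithm 1 with $N=M$, and allow each round failure probability $1/(20r)$.

If $\delta_1\ge1$, the zero Hamiltonian is a $\delta_1$-estimate. Otherwise Lemma 1 provides one in time $\widetilde O(M/\delta_1)=\widetilde O(M^{1/2+2^{-r}}/\epsilon)$.

For $j\ge2$ we have $\delta_{j-1}/\delta_j\le M^{1/4}$. By Lemma 2 and (3), each later round costs $\widetilde O(\kappa M^{1/2+2^{-r}}/\epsilon)$. All durations are at most $1/\epsilon$. Flatness enters only through Lemma 2, which proves the last assertion. ∎

## Appendix F: Alternative first round with long experiments $\mathcal A^{I'}$

**Lemma 3.** *Let $\epsilon\le\delta\le1$ and $1\le\tau\delta\le\sqrt M$, and let $\mathcal S$ be $\kappa$-flat. One round of forward experiments of duration at most $\tau$ gives a $\delta$-estimate with high probability in time $\widetilde O(\kappa^2M/(\tau\delta^2))$. With time reversal, this holds for every support with $\kappa$ replaced by $1$.*

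*Proof.* Subsets of $\mathcal S$ are $\kappa$-flat. By Theorem 1 with enough rounds, there is $L=\widetilde O(1)$, $L\geq1$, with the following property. For $2\le m\le M$, a Hamiltonian on at most $m$ terms of $\mathcal S$ can be learned to accuracy $\delta/2$, with probability $0.95$, in time $\kappa L\sqrt m/\delta$. Call this the inner protocol. We make it keep to this time and output at most $m$ terms even when its promise fails.

Set $m=\lfloor(\tau\delta/\kappa L)^2\rfloor$. If $m<2$, Lemma 1 already gives the bound. Otherwise choose $\ell$ with $20M/m\le2^\ell<40M/m$.

One experiment draws $\ell$ random Pauli strings, twirls $H$ as in Lemma 1, and runs the whole inner protocol on the twirled Hamiltonian. Its duration is at most $\tau$.

Given that $P$ survives, Markov's inequality shows that fewer than $m$ other terms survive with probability at least $0.95$. The experiment therefore reports $\mu_P$ within $\delta/2$ with conditional probability at least $0.9$.

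Run $\widetilde O(M/m)$ such experiments. With high probability, the first half lists every $P$ with $|\mu_P|>\delta/2$, among $\widetilde O(M)$ candidates. For each candidate, take the median report over those experiments of the second half in which it survives. Chernoff and union bounds show that all medians are within $\delta/2$. Set the other coefficients to zero and round.

The total time is $\widetilde O(\tau M/m)=\widetilde O(\kappa^2M/(\tau\delta^2))$. ∎

*Proof of Theorem 2.* Cap $r$ as in Appendix E. Choose $N$ in Algorithm 1 so that
$$\delta_0=\epsilon N^{1-2^{-r}}=\min\{1,\epsilon\sqrt{M/w}\}.$$
All ratios $\delta_{j-1}/\delta_j$ are at most $\delta_0/\epsilon\le\sqrt M$. By (3), for every $j\ge1$,
$$\frac{\sqrt M\,\delta_{j-1}}{\delta_j^2}=\frac{\sqrt M}{\epsilon}\Big(\frac{\delta_0}{\epsilon}\Big)^{1/(2^r-1)}\le\sqrt2\,T_r(w).$$
This bounds the cost of rounds $2,\dots,r$ by Lemma 2.

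If $\delta_0=1$, zero is a $\delta_0$-estimate, and Lemma 2 also serves for round 1. Otherwise apply Lemma 3 with $\delta=\delta_1$ and $\tau=\sqrt w/\epsilon=\sqrt M/\delta_0$. Its hypothesis holds because $\epsilon\le\delta_1\le\delta_0$, and its cost is $\widetilde O(\kappa^2\sqrt M\delta_0/\delta_1^2)$. ∎

## Appendix G: Proof for the trade-off

Throughout, $X\in\mathbb R^M$ has a bounded, compactly supported density $f$. Conditioning on an outcome of positive probability preserves this property, so all entropies below are finite.

Let $B_s$ be an independent standard Brownian motion. Write $G_sb(x)=\mathbb E\,b(x+B_s)$. In Fourier space, $G_s$ multiplies by $e^{-s|\xi|^2/2}$.

### 1. Sharpness

Define
$$D_s(X\mid Y)=h(X+B_s\mid Y)-h(X\mid Y)=I(B_s;\,X+B_s,Y).$$

**Lemma 4.**

(a) $D_s(X\mid Y,Y')-D_s(X\mid Y)=I(X;Y'\mid X+B_s,Y)$, *and this lies between $0$ and $I(X;Y'\mid Y)$.*

(b) $D_s(X\mid Y)\le4D_{s/4}(X\mid Y)$.

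(c) *If an estimator $\hat X(Y)$ has $\Pr[|\hat X_i-X_i|\le\epsilon]\ge2/3$ for every $i$, then $D_{\epsilon^2}(X\mid Y)\ge M/50$.*

*Proof.* (a) The difference equals $I(X;Y'\mid Y)-I(X+B_s;Y'\mid Y)$. Apply the chain rule and the independence of $B_s$.

(b) For independent noises $B$ and $B'$, data processing gives
$$h(X+B+B'\mid Y)-h(X+B\mid Y)=I(B';X+B+B'\mid Y)\le I(B';X+B'\mid Y).$$
Thus $D_{s+s'}\le D_s+D_{s'}$.

(c) Let $B=B_{\epsilon^2}$. Guess the sign of its coordinate $B^{(i)}$ to be the sign of $X_i+B^{(i)}-\hat X_i$. By the symmetry and independence of $B^{(i)}$, the guess is right with probability
$$\tfrac12+\tfrac12\Pr\big[|B^{(i)}|>|X_i-\hat X_i|\big]\ \ge\ \tfrac12+\tfrac12\cdot\tfrac23\cdot0.31>0.6 .$$
Fano's inequality gives $I(B^{(i)};X+B,Y)\ge1/50$. The coordinates of $B$ are independent, so the sum of these informations is at most $I(B;X+B,Y)$. ∎

### 2. Comparison with smoothed wave functions

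**Lemma 5.** *For every $b\ge0$ with $\int b^2=1$,*
$$D_{s/2}(X)\le4\int f\ln\frac{f}{(G_sb)^2}.\tag{G1}$$
*For the choice $b=\sqrt{G_sf}$,*
$$\int f\ln\frac{f}{(G_sb)^2}\le D_s(X).\tag{G2}$$

*Proof.* For (G2), Jensen's inequality gives $2\ln G_sb(x)\ge\mathbb E\ln G_sf(x+B_s)$. The average of the right side over $f$ is $-h(X+B_s)$.

For (G1), put $a_u=G_ub$. We first show that
$$|\nabla\ln a_u|^2\le\frac2u\ln\frac{G_u(b^2)}{a_u^2}.\tag{G3}$$
Fix $x$. Let $\gamma$ be the law of $B_u$, and let $\lambda(dz)=b(x+z)\gamma(dz)/a_u(x)$. The mean $\bar z$ of $\lambda$ is $u\nabla\ln a_u(x)$. We have
$$\frac{|\bar z|^2}{2u}\le{\rm KL}(\lambda\|\gamma)\le\ln\int\frac{d\lambda}{d\gamma}\,d\lambda=\ln\frac{G_u(b^2)(x)}{a_u(x)^2}.$$
The first step is the variational formula for relative entropy, with test function $\bar z\cdot z/u$. The second is Jensen's inequality. This proves (G3).

For $0\le v\le s/2$, define
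$$F(v)=-2\,\mathbb E\ln a_{s-v}(X+B_v)-h(X).$$
Since $\partial_u\ln a_u=\frac12\Delta\ln a_u+\frac12|\nabla\ln a_u|^2$, Itô's formula gives
$$F'(v)=\mathbb E\,|\nabla\ln a_{s-v}(X+B_v)|^2.$$
To justify taking expectations, note that for $u\in[s/2,s]$ we have $C^{-1}e^{-C|x|^2}\le a_u(x)\le C$ and $G_u(b^2)\le C$, for some finite $C$. By (G3), both $|\ln a_u|$ and $|\nabla\ln a_u|^2$ grow at most quadratically.

The function $G_u(b^2)$ is a probability density. Gibbs' inequality therefore gives
$$\mathbb E\ln G_u(b^2)(X+B_v)\le-h(X+B_v)\le-h(X).$$
Together with (G3), this yields $F'(v)\le2F(v)/(s-v)$. Hence $(s-v)^2F(v)$ is nonincreasing, and $F(s/2)\le4F(0)$.

Finally, $\int a_{s/2}^2\le1$, so Gibbs' inequality also gives $D_{s/2}(X)\le F(s/2)$. The integral in (G1) is $F(0)$. ∎

### 3. The speed limit

**Lemma 6.** *Let $Y$ be the record of any adaptive procedure that queries $H(X)$, forward or backward, for total time at most $t$ on every branch. Then*
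$$D_s(X\mid Y)\le16\big(D_s(X)+sK^2t^2\big).$$

*Proof.* Fix the random seed and dilate the procedure into a tree of isometries, queries and projective measurements. By Lemma 4(a), we may let $Y$ be the leaf that is reached. Each node carries an unnormalized vector $\psi(x)$, defined for all $x\in\mathbb R^M$. At a leaf, $\|\psi_y(x)\|^2=\Pr(y\mid x)$.

Put $b=\sqrt{G_sf}$, $a=G_sb$ and $\Psi(x)=a(x)\psi(x)$. The function $a$ is Schwartz. By Duhamel's formula, each derivative of $\psi$ is bounded. So $\Psi$ is Schwartz as well. Let $\hat\Psi(\xi)$ be its unitary Fourier transform.

*Step 1: momentum moves at speed at most $K$.* During a query,
$$\partial_u\hat\Psi=\pm\sum_{P\in\mathcal S}P\,\partial_{\xi_P}\hat\Psi,$$
where $u$ is the time elapsed on the branch. It follows that
$$\partial_u\|\hat\Psi\|^2=\pm\,{\rm div}\,J,\qquad J_P=\langle\hat\Psi,P\hat\Psi\rangle.$$
The definition of $K$ gives $|J|\le K\|\hat\Psi\|^2$.

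Let $\chi\ge0$ be smooth, bounded and nondecreasing, with bounded derivative. Consider
$$Q=\int\chi\big(|\xi|+K(t-u)\big)\,\|\hat\Psi(\xi)\|^2\,d\xi .$$
Integration by parts gives
$$\frac{dQ}{du}\le\int\chi'\big(|\xi|+K(t-u)\big)\big(|J|-K\|\hat\Psi\|^2\big)\,d\xi\le0 .$$
The known operations do not depend on $x$. An isometry therefore preserves $Q$, and a projective measurement splits it additively among the children. Summing over the leaves,
$$\sum_y\int\chi(|\xi|)\,\|\hat\Psi_y\|^2\le\int\chi(|\xi|+Kt)\,|\hat a|^2 .$$

By monotone convergence we may take $\chi(z)=e^{sz^2/2}$ for $z\ge0$. Use $(|\xi|+Kt)^2/2\le|\xi|^2+K^2t^2$ and $\int e^{s|\xi|^2}|\hat a|^2=\int b^2=1$. This gives
$$\sum_y\int e^{s|\xi|^2/2}\,\|\hat\Psi_y\|^2\le e^{sK^2t^2}.\tag{G4}$$

*Step 2: from momentum to entropy.* By (G4), $\Psi_y=G_{s/2}\beta_y$ for a vector-valued $\beta_y\in L^2$. The numbers $n_y=\int\|\beta_y\|^2$ sum to at most $e^{sK^2t^2}$.

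Let $\pi_y=\Pr[Y=y]$, and discard the leaves with $\pi_y=0$. Put $b_y=\|\beta_y\|/\sqrt{n_y}$. The triangle inequality gives
$$a(x)^2\Pr(y\mid x)\le n_y\,\big(G_{s/2}b_y(x)\big)^2 .$$

Apply (G1), with $s/2$ in place of $s$, to $b_y$ and the posterior $f_y=f\Pr(y\mid\cdot)/\pi_y$. We obtain
$$\tfrac14D_{s/4}(X\mid Y=y)\le\int f_y\ln\frac f{a^2}+\ln\frac{n_y}{\pi_y}.$$
Now average over $y$. The first term becomes at most $D_s(X)$, by (G2). The second becomes at most $\ln\sum_yn_y\le sK^2t^2$, by Jensen's inequality. Lemma 4(b) finishes the proof. ∎

### 4. Proof of Theorem 3

Draw the coordinates of $X$ independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. Set
$$s=\epsilon^2,\qquad\Lambda=K\epsilon T,\qquad W=K^2w+M\epsilon^2 .$$
Let $d_j$ be the sharpness $D_s$ given the seed and the records of the first $j$ rounds. Put $z_j=\sqrt{d_j+W}$. By Lemma 4(a), both sequences are nondecreasing.

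*Endpoints.* The prior has Fisher information $\pi^2$ per coordinate. De Bruijn's identity says that $\frac{d}{ds}h(X+B_s)$ is half the Fisher information of $X+B_s$, and adding noise does not increase Fisher information. Hence
$$d_0\le5M\epsilon^2,\qquad z_0^2\le6W.$$
Lemma 4(c) gives $d_r\ge M/50$. Since $\epsilon\le1/100$, it follows that $d_0\le d_r/40$.

Lemma 6, applied to the whole protocol, gives $d_r\le16(d_0+\Lambda^2)$. Therefore
$$M/50\le d_r\le27\Lambda^2.\tag{G5}$$
If $W>M$, this already proves the theorem. Assume $W\le M$. Then $z_r^2\le51d_r$, so $z_j\le38\Lambda$ for every $j$.

*One round.* Condition on the seed and on the history before round $j$. This fixes the experiments of the round. Let $d$ be the sharpness of the current posterior, and put $z=\sqrt{d+W}$.

Give an experiment of duration $t$ the weight $K\epsilon t$. The weights sum to at most $\Lambda$. We split the experiments into groups, and define the *gain* of a group with record $Y'$ to be $I(X;Y'\mid X+B_s)$.

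- An experiment of weight greater than $z$ forms its own group. Its duration exceeds $\sqrt w/\epsilon$, so it reads out at most $w$ qubits. By Lemma 4(a) and Holevo's bound, its gain is at most $w\ln2\le z^2$.
- The other experiments are packed greedily into groups of weight between $z$ and $2z$. By Lemmas 4(a) and 6, each such group gains at most $16(d+4z^2)-d\le79z^2$.
- At most one group, of weight less than $z$, is left over. It gains at most $16(d+z^2)-d\le31z^2$.

There are at most $\Lambda/z$ groups of the first two kinds.

Given $X$, the records of different groups are independent of each other and of $B_s$. This is where we use that they belong to one round. Subadditivity of entropy then shows that the gain of the round is at most the sum of the gains of its groups. The new sharpness $d'$ thus satisfies
$$d'+W\le32z^2+79\Lambda z .$$

Average over the history. Here $\mathbb Ez^2=z_{j-1}^2$ and $\mathbb Ez\le z_{j-1}$. Using $z_{j-1}\le38\Lambda$, we obtain
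$$z_j^2\le32z_{j-1}^2+79\Lambda z_{j-1}\le1300\,\Lambda\,z_{j-1}.$$

*Iteration.* With $A=1300\Lambda$, this reads $z_j/A\le(z_{j-1}/A)^{1/2}$. So $z_r/A\le(z_0/A)^{2^{-r}}$, which rearranges to
$$A\ \ge\ z_r\Big(\frac{z_r}{z_0}\Big)^{1/(2^r-1)}\ \ge\ \sqrt{\frac M{50}}\,\Big(\frac{M}{300\,W}\Big)^{1/(2^{r+1}-2)}.$$
Substituting $A=1300K\epsilon T$ proves the theorem. ∎

### 5. Hard supports

**Lemma 7.** *If $n>M/2$, some support of size $M$ has $K=1$. If $2^n\ge2M$, at least $90\%$ of all supports of size $M$ have $K=O(n^3)$.*

*Proof.* For the first claim, take the Jordan–Wigner images of $i\gamma_0\gamma_1,\dots,i\gamma_0\gamma_M$. They anticommute pairwise, so $H(c)^2=|c|^2I$.

For the second, we use the rank-one case of Liu's restricted isometry theorem [18, Theorem 2.1]. Let $C$ be a sufficiently large constant, and draw $m=C2^nn^6$ Pauli strings $P_i$ independently and uniformly. With probability at least $0.95$,
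$$\frac{2^n}{m}\sum_{i=1}^m\langle\phi|P_i|\phi\rangle^2\le\frac94\qquad\text{for all unit vectors }\phi .$$

The first $M$ strings are distinct and different from the identity with probability at least $1-M^2/4^n\ge3/4$. Conditioned on this event, they form a uniformly random support, and the inequality holds with probability greater than $0.9$. By Cauchy–Schwarz, such a support has $K^2\le\frac94Cn^6$. ∎

Padding with identities gives a support with $K=O(\log^3M)$ for every $n\ge\lceil\log_2M\rceil+1$. This support is $K$-flat. For these $n$, and for $\epsilon\le1/100$ and $1\le w\le M$, Theorems 2 and 3 therefore show that the optimal $r$-round time with experiments of duration at most $\sqrt w/\epsilon$ is $\widetilde\Theta(T_r(w))$. This holds for all supports with time reversal, and for the class of $O(\log^3M)$-flat supports with forward evolution.
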